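# A Lipschitz Squared Distance Is the Exact Regularity Condition for the Maximum Principle in Smooth Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control problems with endpoint constraints and a mixed constraint $u\in U(x)$, where $U$ is an arbitrary set-valued mapping with closed graph. The usual regularity hypotheses make the function $\operatorname{dist}(a,U(x))$ Lipschitz. We prove that, for twice continuously differentiable data, the classical maximum principle holds as soon as the *square* of this function is Lipschitz near the optimal process. The constraint may then lose rank along the whole process, and $U(x)$ may move at a square-root rate. The condition is exact. Suppose that it fails somewhere, and that $\operatorname{dist}(0,U(x))$ is bounded on bounded subsets of the domain of $U$. Then there is a $C^\infty$ problem with the same constraint, and an additional unconstrained vector control, in which no nontrivial integrable costate satisfies even the maximum condition. This characterizes the time-independent constraints of this class for which the maximum principle is valid in all smooth problems.

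**Keywords:** optimal control; maximum principle; mixed constraints; constraint qualification

## 1. Introduction

This article determines how regular a mixed constraint $u\in U(x)$ has to be for the classical maximum principle to hold in smooth problems.

The classical theory imposes a rank condition on the control gradients of the active constraints at all admissible points [1,2]. Arutyunov, Karamzin, Pereira and Silva [3] required regularity only along the optimal process, and took the maximum over the closure of the regular points. Arutyunov, Karamzin and Pereira [4] added second-order conditions in this local setting. Other weakenings are the bounded slope and pseudo-Lipschitz conditions [5–7] and the calmness-based condition of [8]. All these hypotheses imply that $U$ has the Aubin property, which means that $\operatorname{dist}(a,U(x))$ is Lipschitz near the relevant points. A recent qualification for the weak maximum principle, which has no maximum condition, is given in [9]. Without regularity, one has the theory of Dubovitskii and Milyutin [10,11]. Its multipliers are measures, and they may degenerate [12].

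We show that the right object is the squared distance

$$V(x,a)=\operatorname{dist}^2(a,U(x)).$$

- If the data are $C^2$ and $V$ is Lipschitz near the optimal process, the maximum principle holds with a Lipschitz costate (Theorem 1). No rank, convexity or normality is assumed.
- If $V$ is not locally Lipschitz, and a mild boundedness hypothesis holds, then some $C^\infty$ problem with this constraint has no nontrivial integrable costate at all (Theorem 2). That problem contains an additional unconstrained control. The proof does not use the adjoint equation, so measure multipliers cannot repair the failure.

Together, these results give a necessary and sufficient condition (Theorem 3). Like the theorem of Gould and Tolle [13] in nonlinear programming, it concerns all problems with a given constraint. An individual problem may satisfy the maximum principle without it.

The square appears for the following reason. When $x$ moves by $s$, a feasible control may be replaced by two feasible controls on opposite sides of it, at distances of order $\sqrt s$. For a twice differentiable Hamiltonian, their first-order contributions cancel, and what remains is of order $s$.

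Related ideas are known in finite-dimensional optimization. Rockafellar [14] used second-order conditions to estimate the subgradients of marginal functions. Square-root estimates for smooth mappings are studied in [15]; we shall see that such an estimate alone is not enough here. Our proof of Theorem 1 takes the smooth variational principle with a positive penalty from [4], and the decoupling of the state from Clarke [5]. The smooth curve through a rapidly convergent sequence in the proof of Theorem 2 is a device of Boman [16].

Section 2 states the problem and the definitions. Section 3 examines the regularity condition. The maximum principle is proved in Section 4, and the converse in Section 5. Section 6 is a brief summary.

## 2. Problem Formulation

On the time interval $[0,1]$, consider the problem

$$\begin{cases}\text{Minimize} & \varphi(p)\\ \text{subject to} & \dot x(t)=f(x(t),u(t),t)\ \text{ for a.a. } t,\\ & e_1(p)\le 0,\quad e_2(p)=0,\\ & u(t)\in U(x(t))\ \text{ for a.a. } t.\end{cases}\tag{1}$$

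Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $p=(x_0,x_1)=(x(0),x(1))$. Let $S=\{(x,u):u\in U(x)\}$. The main special case is $S=\{r_1(x,u)\le0,\ r_2(x,u)=0\}$. A constraint depending on time is brought to the form (1) by making $t$ a state variable.

**Hypothesis 1 (H1).** *The set $S$ is closed and nonempty. The mappings $\varphi,e_1,e_2,f$ are of class $C^2$.*

Trajectories are absolutely continuous, and controls are measurable and essentially bounded. A feasible process $(\bar x,\bar u)$ is called *optimal* if for every $R$ there is $\rho>0$ such that $\varphi(p)\ge\varphi(\bar p)$ for all feasible processes with

$$\|u\|_{L_\infty}\le R,\qquad |x_0-\bar x_0|^2+\|u-\bar u\|_{L_2}^2\le\rho^2.$$

Global minimizers and strong local minimizers are optimal in this sense.

We write $B(a,\delta)$ for the closed ball, $\partial_P$ for the proximal subdifferential, and $N_S$ for the limiting normal cone [17,18]. Vectors and covectors are identified.

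As in [4,10], $\mathcal U(t)$ is the set of essential values of $\bar u$ at $t$. It consists of those $a$ for which the set $\{s:|s-t|\le\varepsilon,\ |\bar u(s)-a|\le\varepsilon\}$ has positive measure for every $\varepsilon>0$. The graph of $\mathcal U$ is compact, $\mathcal U(t)\subset U(\bar x(t))$ for all $t$, and $\bar u(t)\in\mathcal U(t)$ for a.a. $t$.

Put

$$V(x,a)=\inf\{|u-a|^2:u\in U(x)\},\qquad \inf\emptyset=+\infty.\tag{2}$$

Since $S$ is closed, $V$ is lower semicontinuous, and the infimum is attained when it is finite. Let $O$ be the open set of points $(x,a)$ near which $V$ is finite and Lipschitz.

**Definition 1.** *A point of $S$ is square-regular if it belongs to $O$. A feasible process $(\bar x,\bar u)$ is square-regular if $(\bar x(t),u)\in O$ for all $t\in[0,1]$ and all $u\in\mathcal U(t)$.*

Set

$$\Theta(x)=\operatorname{clos}\{u\in U(x):(x,u)\in O\},$$

$$\mathcal H(x,u,\psi,t)=\langle\psi,f(x,u,t)\rangle,\qquad \mathcal L(p,\lambda)=\lambda^0\varphi(p)+\langle\lambda_1,e_1(p)\rangle+\langle\lambda_2,e_2(p)\rangle .$$

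A single argument $t$ in $\mathcal H$ or its derivatives means evaluation at $(\bar x(t),\bar u(t),\psi(t),t)$.

**Definition 2.** *The process $(\bar x,\bar u)$ satisfies the maximum principle if there exist a vector $\lambda=(\lambda^0,\lambda_1,\lambda_2)\ne0$ with $\lambda^0\ge0$, $\lambda_1\ge0$, $\langle\lambda_1,e_1(\bar p)\rangle=0$, a Lipschitz function $\psi$, a function $\eta\in L_\infty$, and a number $k$ such that, for a.a. $t$,*

$$\dot\psi(t)=-\mathcal H'_x(t)+\eta(t),\qquad |\eta(t)|\le k|\psi(t)|,\tag{3}$$

$$\psi(0)=\mathcal L'_{x_0}(\bar p,\lambda),\qquad \psi(1)=-\mathcal L'_{x_1}(\bar p,\lambda),\tag{4}$$

$$\mathcal H(t)=\max_{u\in\Theta(\bar x(t))}\mathcal H(\bar x(t),u,\psi(t),t),\tag{5}$$

$$\eta(t)\in\operatorname{conv}\{\xi:(\xi,\mathcal H'_u(t))\in N_S(\bar x(t),\bar u(t))\}.\tag{6}$$

By (3), the costate either vanishes identically or vanishes nowhere. For functional constraints, (6) becomes the usual multiplier rule; see Corollary 1.

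## 3. Regularity Condition

Robinson's condition on the control gradients implies the Aubin property. That property is equivalent to the Lipschitz continuity of $\sqrt V$ near the point [18, Section 9.F], so it implies square regularity. Hence a process that is regular in the sense of [4] is square-regular, and $\Theta$ contains the reduced set used there.

At a square-regular point $(x_*,u_*)$, one has $\operatorname{dist}(u_*,U(x))=O(|x-x_*|^{1/2})$. This estimate is weaker than square regularity. For example, if $U(x)=\{\pm\sqrt{|x|}\}$, then $V(x,a)=(\sqrt{|x|}-|a|)^2$, which is not Lipschitz near the origin.

For a single smooth constraint, the condition can be checked completely, provided that the full gradient does not vanish. Only the points at which $r=0$ and $r'_u=0$ need attention.

**Proposition 1.** *Let $r$ be a scalar $C^2$ function such that $r=0$, $r'_u=0$ and $r'_x\ne0$ at $(x_*,u_*)$.*

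*(a) For $S=\{r\le0\}$, this point is square-regular if and only if $r''_{uu}(x_*,u_*)$ has a negative eigenvalue.*

*(b) For $S=\{r=0\}$, it is square-regular if and only if $r''_{uu}(x_*,u_*)$ has eigenvalues of both signs.*

**Proof.** Let the point be square-regular, and put $x=x_*+s\,r'_x(x_*,u_*)$. There is $u\in U(x)$ with $|u-u_*|^2=O(|s|)$. Thus

$$r(x,u)=s|r'_x|^2+\tfrac12r''_{uu}[u-u_*]^2+o(|s|).$$

Taking $s>0$ gives a negative eigenvalue. In case (b), taking $s<0$ gives a positive one.

Conversely, choose a unit vector $e$ and numbers $c,\rho>0$ such that $r''_{uu}[e]^2\le-2c$ within distance $2\rho$ of $(x_*,u_*)$. Let $(x,u)$ be sufficiently close to $(x_*,u_*)$, with $r(x,u)>0$. The function $s\mapsto r(x,u+se)$ is strongly concave on $[-\rho,\rho]$ and negative at both ends. It therefore has zeros $s_-<0<s_+$, and $r(x,u)\ge c|s_-s_+|$.

The point $u$ is a convex combination of the two feasible points $u+s_\pm e$. The same combination of the numbers $|u+s_\pm e-a|^2$ equals $|u-a|^2+|s_-s_+|$. In case (b), the argument also applies to $-r$. Consequently, for some $c>0$, all $(x,u)$ near $(x_*,u_*)$, and all $a$,

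$$V(x,a)\le|u-a|^2+\Delta(x,u)/c,\tag{7}$$

where $\Delta=\max\{r,0\}$ in case (a) and $\Delta=|r|$ in case (b).

With $u=u_*$, inequality (7) shows that $V(x,a)\to0$ as $(x,a)\to(x_*,u_*)$. Hence, for $(x',a)$ near this point, a point $u\in U(x')$ nearest to $a$ is close to $u_*$. Using this $u$ in (7) gives $V(x,a)\le V(x',a)+\text{const}\,|x-x'|$. Finally, $V$ is Lipschitz in $a$, because $\sqrt V$ is bounded and $1$-Lipschitz in $a$. $\square$

Thus the constraint $u^2\ge x$ is square-regular everywhere, while $u^2\le x$ and $u^3=x$ are not. For the constraint $u_1^2-u_2^2=x$, inequality (7) holds globally with $c=1$. So $V(\cdot,a)$ is $1$-Lipschitz, although $\operatorname{dist}(0,U(x))=\sqrt{|x|}$.

The class of mappings with finite and locally Lipschitz $V$ is closed under finite unions and Cartesian products, since these correspond to minima and sums of the functions $V$. In particular, it contains constraints with arbitrarily large loss of rank.

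## 4. Main Result

For $(x,a)\in O$, let $\partial V(x,a)$ be the convex hull of all limits of vectors $\xi_j\in\partial_PV(\cdot,a_j)(x_j)$ with $(x_j,a_j)\to(x,a)$.

**Theorem 1.** *Let (H1) hold, and let $(\bar x,\bar u)$ be an optimal, square-regular process in Problem (1). Then it satisfies the maximum principle.*

*Moreover, the multipliers and a number $\delta_0>0$ can be chosen so that the following holds for a.a. $t$. If $0<\delta\le\delta_0$ and $M>0$ satisfy*

$$|\mathcal H'_u(t)|<2M\delta,\qquad \mathcal H''_{uu}(\bar x(t),u,\psi(t),t)+2MI>0\quad\forall u\in B(\bar u(t),4\delta),\tag{8}$$

*then*

$$\eta(t)\in M\,\partial V\Big(\bar x(t),\ \bar u(t)+\frac{\mathcal H'_u(t)}{2M}\Big).\tag{9}$$

Inclusion (9) is a pointwise second-order condition. It restricts $\eta$ at singular points, where (6) may say nothing.

The bound on the multipliers comes from the next lemma.

**Lemma 1.** *Let $(y,u)\in S$ and $\delta,M,\kappa>0$. Let $g$ be of class $C^2$ near $y$, and let $\phi$ be of class $C^2$ on $B(u,3\delta)$. Suppose that*

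- *$\phi''\le2MI$ on $B(u,3\delta)$, and $|\phi'(u)|\le2M\delta$;*
- *$V(\cdot,a)$ is $\kappa$-Lipschitz near $y$, where $a=u-\phi'(u)/(2M)$;*
- *$(y,u)$ minimizes $g(y')+\phi(v)$ over the points $(y',v)\in S$ with $y'$ near $y$ and $v\in B(u,3\delta)$.*

*Then $-g'(y)\in M\,\partial_PV(\cdot,a)(y)$. In particular, $|g'(y)|\le M\kappa$.*

**Proof.** We have $V(y,a)\le|u-a|^2\le\delta^2$. So for $y'$ near $y$, a point $v\in U(y')$ nearest to $a$ satisfies $|v-a|\le2\delta$, and hence lies in $B(u,3\delta)$. By Taylor's formula,

$$\phi(v)-\phi(u)\le\langle\phi'(u),v-u\rangle+M|v-u|^2=M\big(|v-a|^2-|u-a|^2\big)\le M\big(V(y',a)-V(y,a)\big).$$

Minimality gives $g(y)-g(y')\le\phi(v)-\phi(u)$. Therefore $y$ is a local minimizer of $g+MV(\cdot,a)$, and the assertion follows. $\square$

**Proof of Theorem 1.** We use the Borwein–Preiss principle in the following form. Let $X$ be a closed bounded subset of a Hilbert space, let $J\ge0$ be continuous on $X$, and let $J(\bar z)=\varepsilon>0$. Then there are $z\in X$ and $\zeta\in\operatorname{clos}\operatorname{conv}X$ such that

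$$J(z)\le\varepsilon,\qquad \|z-\bar z\|^2\le2\sqrt\varepsilon,\qquad z\ \text{ minimizes }\ J+\sqrt\varepsilon\,\|\cdot-\zeta\|^2\ \text{ on } X.$$

This is [19, Theorem 2.5.2] with the gauge $\|\cdot\|^2$ and the weights $2^{-j-1}\sqrt\varepsilon$, $j\ge0$.

STAGE 1. *Localization.* By compactness, there are $\delta_0\in(0,1]$ and $\kappa>0$ with the following property. For all $t$ and all $u\in\mathcal U(t)$, the set $B(\bar x(t),5\delta_0)\times B(u,5\delta_0)$ lies in $O$, and $V$ is $\kappa$-Lipschitz on it. Put

$$G=\{(t,u):(\bar x(t),u)\in O\},\qquad Z_0=\{(t,u):\operatorname{dist}(u,\mathcal U(t))\le4\delta_0\}.$$

The set $G$ is open in $[0,1]\times\mathbb R^m$, and $Z_0$ is a compact subset of $G$. Choose smooth functions $\chi_i:[0,1]\times\mathbb R^m\to[0,1]$, $i=1,2,\dots$, such that

- $\chi_i=0$ on $Z_0$;
- the set $Z_i=\operatorname{clos}\{\chi_i<1\}$ is a compact subset of $G$;
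- every point of $G$ has a neighborhood on which $\chi_i=0$ for all large $i$.

Choose $R_i$ so that $|u|\le R_i-3$ on $Z_i$.

STAGE 2. *The penalized problem.* Fix $i$, and let

$$W(t)=\{(y,u)\in S:\ |y-\bar x(t)|\le1,\ |u|\le R_i\}.$$

In the space $\mathbb R^n\times L_2\times L_2$, put $\bar z=(\bar x_0,\bar x,\bar u)$. Let $X$ be the set of triples $z=(x_0,y,u)$ with $(y(t),u(t))\in W(t)$ a.e. and $\|z-\bar z\|\le\rho_i$. Let $x$ be the solution of $\dot x=f(x,u,t)$, $x(0)=x_0$. Take $\rho_i\le1$ so small that, for every $z\in X$, this solution exists on $[0,1]$ and satisfies $|x-\bar x|\le1$, and the definition of optimality applies with $R=R_i$.

For $\varepsilon>0$, define

$$F(z)=\Big[\big((\varphi(p)-\varphi(\bar p)+\varepsilon)^+\big)^2+|e_1(p)^+|^2+|e_2(p)|^2+\|x-y\|_{L_2}^2\Big]^{1/2},$$

$$J(z)=F(z)+\beta_i\int_0^1\chi_i(t,u(t))\,dt .$$

Here $a^+=\max\{a,0\}$ componentwise, and $\beta_i>0$ is chosen below. If $F(z)=0$, then $y=x$, and $(x,u)$ is a feasible process with smaller cost than $(\bar x,\bar u)$. Hence $F>0$ on $X$. Also, $J$ is continuous and $J(\bar z)=\varepsilon$.

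Let $z_i=(x_{0,i},y_i,u_i)$ and $\zeta=(\zeta_0,\zeta_y,\zeta_u)$ be given by the variational principle, and let $x_i,p_i$ correspond to $z_i$. Note that $|\zeta_y-\bar x|\le1$ and $|\zeta_u|\le R_i$ a.e. Put $\omega=\sqrt\varepsilon$ and $K_i=1/F(z_i)\ge1/\varepsilon$. Since $F\le(K_i^{-1}+K_iF^2)/2$, with equality at $z_i$, the point $z_i$ minimizes

$$\frac{K_i}{2}F(z)^2+\beta_i\int_0^1\chi_i(t,u)\,dt+\omega\|z-\zeta\|^2$$

on $X$. For small $\varepsilon$, the bound $\|z-\bar z\|\le\rho_i$ is inactive.

This is a problem with free endpoints and the control set $W(t)$, which does not depend on the state. The ordinary maximum principle [1,20] therefore holds with cost multiplier one. To write it down, put

$$\lambda_i=K_i\big((\varphi(p_i)-\varphi(\bar p)+\varepsilon)^+,\ e_1(p_i)^+,\ e_2(p_i)\big),\qquad\eta_i=K_i(x_i-y_i),$$

so that

$$|\lambda_i|^2+\|\eta_i\|_{L_2}^2=1.\tag{10}$$

There is an absolutely continuous function $\psi_i$ with

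$$\begin{gathered}\dot\psi_i=-\mathcal H'_x(x_i,u_i,\psi_i,t)+\eta_i,\\ \psi_i(0)=\mathcal L'_{x_0}(p_i,\lambda_i)+2\omega(x_{0,i}-\zeta_0),\qquad\psi_i(1)=-\mathcal L'_{x_1}(p_i,\lambda_i).\end{gathered}\tag{11}$$

Moreover, for a.a. $t$, the pair $(y_i(t),u_i(t))$ minimizes $g_i(y)+\phi_i(u)$ over $W(t)$, where

$$g_i(y)=\frac{K_i}{2}|x_i(t)-y|^2+\omega|y-\zeta_y(t)|^2,$$

$$\phi_i(u)=-\mathcal H(x_i(t),u,\psi_i(t),t)+\beta_i\chi_i(t,u)+\omega|u-\zeta_u(t)|^2 .$$

Observe that $|\eta_i(t)+g_i'(y_i(t))|\le4\omega$.

By (10), (11) and Gronwall's inequality, $\|\psi_i\|_{L_\infty}\le b_i$, where $b_i$ depends neither on $\varepsilon$ nor on $\beta_i$. Now fix

$$\beta_i=2+2b_i\max\{|f(x,u,t)|:\ t\in[0,1],\ |x-\bar x(t)|\le1,\ |u|\le R_i\}.$$

STAGE 3. *Bounds on the multipliers.* Let $v\in U(x_i(t))$ satisfy $\chi_i(t,v)=0$. Then $(x_i(t),v)\in W(t)$. Comparing this pair with the minimizer gives

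$$\frac{K_i}{2}|x_i-y_i|^2+\beta_i\chi_i(t,u_i)\le\mathcal H(x_i,u_i,\psi_i,t)-\mathcal H(x_i,v,\psi_i,t)+8\omega R_i^2.\tag{12}$$

Keep $i$ fixed and let $\varepsilon\to0$. Then $x_i\to\bar x$ uniformly, and $V(x_i(t),\bar u(t))\le\kappa|x_i(t)-\bar x(t)|$ a.e. So for small $\varepsilon$, a point $v$ as above exists in $B(\bar u(t),\delta_0)$, and the right side of (12) is at most $\beta_i-1$. Therefore

$$(t,u_i(t))\in Z_i,\qquad|x_i(t)-y_i(t)|^2\le2\beta_i\varepsilon\qquad\text{for a.a. }t.$$

The compact set $\{(\bar x(t),u):(t,u)\in Z_i\}$ lies in $O$. The first and second derivatives of $\phi_i$ on $B(0,R_i)$ are bounded independently of $t$ and of $\varepsilon\le1$. Thus, for small $\varepsilon$, Lemma 1 applies at $(y_i(t),u_i(t))$ with constants depending only on $i$. It yields $\|\eta_i\|_{L_\infty}\le c_i$, where $c_i$ is independent of $\varepsilon$. By (11), $\dot\psi_i$ has a bound of the same kind.

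A better estimate holds on the set

$$T_i=\{t:|u_i(t)-\bar u(t)|\le\delta_0\}.$$

For a.a. $t\in T_i$, the function $\chi_i(t,\cdot)$ vanishes on $B(u_i(t),3\delta_0)$. This ball lies in a bounded set independent of $i$. So Lemma 1 applies with the constants $\delta_0$, $\kappa$, and $M=k_0(|\psi_i(t)|+\omega R_i)$, where $k_0$ is independent of $i$ and $\varepsilon$. Hence

$$|\eta_i(t)|\le k\big(|\psi_i(t)|+\omega R_i\big)\quad\text{for a.a. }t\in T_i,\tag{13}$$

with $k$ independent of $i$ and $\varepsilon$.

The complement of $T_i$ has measure at most $2\sqrt\varepsilon/\delta_0^2$. We can therefore choose $\varepsilon=\varepsilon_i$ so small that everything above holds and each of the quantities

$$\omega R_i^2,\qquad\|z_i-\bar z\|,\qquad\|x_i-\bar x\|_{L_\infty}+\|y_i-\bar x\|_{L_\infty},\qquad\int_{[0,1]\setminus T_i}\big(|\dot\psi_i|+|\eta_i|^2\big)\,dt$$

is at most $2^{-i}$. In particular, $u_i\to\bar u$ a.e., and almost every $t$ belongs to $T_i$ for all large $i$.

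STAGE 4. *Passage to the limit.* By (11) and (13),

$$|\dot\psi_i|\le k_1|\psi_i|+\theta_i,\qquad\|\theta_i\|_{L_1}\to0,\qquad|\psi_i(1)|\le k_1|\lambda_i|,$$

with $k_1$ independent of $i$. Gronwall's inequality and (13) give

$$\|\psi_i\|_{L_\infty}+\|\eta_i\|_{L_2}\le k_2|\lambda_i|+o(1).$$

Together with (10), this shows that $\liminf|\lambda_i|>0$. The functions $\psi_i$ are bounded and equicontinuous. Along a subsequence,

$$\lambda_i\to\lambda\ne0,\qquad\psi_i\to\psi\ \text{ uniformly},\qquad\eta_i\to\eta\ \text{ weakly in }L_2 .$$

The sign and complementarity conditions follow from the definition of $\lambda_i$. Passing to the limit in the integral form of (11) gives (4) and the differential equation in (3).

For a.a. $t$, the sequence $\eta_i(t)$ is bounded, by (13). By Mazur's lemma, $\eta(t)$ lies in the convex hull of its limit points for a.a. $t$. Let $\xi$ be such a limit point. By (13), $|\xi|\le k|\psi(t)|$. This completes (3) and shows that $\psi$ is Lipschitz.

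The bounds in the definition of $W(t)$ are inactive at $(y_i(t),u_i(t))$. Hence $(-g_i'(y_i),-\phi_i'(u_i))$ is a proximal normal to $S$ at that point. In the limit, $(\xi,\mathcal H'_u(t))\in N_S(\bar x(t),\bar u(t))$, which proves (6).

Suppose that $\delta\le\delta_0$ and $M$ satisfy (8). For large $i$, Lemma 1 applies with these constants, and

$$a_i=u_i-\frac{\phi_i'(u_i)}{2M}\ \to\ \bar u(t)+\frac{\mathcal H'_u(t)}{2M}.$$

Thus $\xi$ belongs to the convex set on the right of (9). This proves (9).

Finally, fix $t$ at which (12) holds for all $i$ and $u_i(t)\to\bar u(t)$. Let $u\in U(\bar x(t))$ with $(\bar x(t),u)\in O$. Since $V(x_i(t),u)\to0$, there are $v_i\in U(x_i(t))$ converging to $u$. For large $i$, we have $\chi_i(t,v_i)=0$. Inequality (12) with $v=v_i$ gives in the limit

$$\mathcal H(\bar x(t),u,\psi(t),t)\le\mathcal H(t).$$

By continuity, this extends to all $u\in\Theta(\bar x(t))$, which proves (5). $\square$

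**Corollary 1.** *In Theorem 1, let $S=\{r_1\le0,\ r_2=0\}$, where $r=(r_1,r_2)$ is of class $C^1$. Suppose that the Mangasarian–Fromovitz condition with respect to the pair $(x,u)$ holds at all points $(\bar x(t),u)$, $u\in\mathcal U(t)$. Then there is $\nu=(\nu_1,\nu_2)\in L_\infty$ such that, almost everywhere along the process,*

$$\dot\psi=-\mathcal H'_x+\nu r'_x,\qquad\mathcal H'_u=\nu r'_u,\qquad\nu_1\ge0,\qquad\langle\nu_1,r_1\rangle=0,\qquad|\nu|\le\mathrm{const}\,|\psi|.$$

**Proof.** At these points, $N_S$ is the convex cone of vectors $\nu r'$ with $\nu_1\ge0$ and $\langle\nu_1,r_1\rangle=0$ [18, Theorem 6.14]. By compactness, $|\nu|\le\text{const}\,|\nu r'|$ for all such $\nu$, uniformly along the process. It remains to apply (3), (6) and a measurable selection theorem. $\square$

The corollary makes no assumption on the rank of $r'_u$.

**Example 1.** Consider the problem

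$$\int_0^1\Big(u_1^2+u_2^2+\frac{v^2}{2}+bx\Big)dt\to\min,\qquad\dot x=v,\quad u_1^2-u_2^2=x,\quad x(0)=x(1)=0.$$

Along the zero process, $r'_u$ vanishes identically. The equations of Corollary 1 force $\lambda^0>0$. With $\lambda^0=1$, they are satisfied for every $b$, with $\psi=0$ and $\eta=-b$.

Condition (8) holds for every $M>1$, and $V(\cdot,a)$ is $1$-Lipschitz. So (9) requires $|b|\le1$. This is exactly the range of $b$ in which the zero process is optimal, because the least value of $u_1^2+u_2^2$ on $U(x)$ is $|x|$.

## 5. Irregular Case

We now show that square regularity cannot be dispensed with. The next hypothesis is used only in this section.

**Hypothesis 2 (H2).** *The function $\operatorname{dist}(0,U(x))$ is bounded on every bounded subset of $D=\{x:U(x)\ne\emptyset\}$.*

Every locally bounded mapping satisfies (H2), but the sets $U(x)$ may also be unbounded. When $S$ is closed, (H2) implies that $D$ is closed.

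Consider problems with a free right endpoint and an additional unconstrained control:

$$\int_0^1f^0(x,u,v,t)\,dt\to\min,\qquad\dot x=f(x,u,v,t),\quad x(0)=x_*,\quad u\in U(x),\quad v\in\mathbb R^n.\tag{14}$$

Call $(\lambda^0,\psi)$ a *maximizing pair* for a process $(\bar x,\bar u,\bar v)$ if $\lambda^0\ge0$, $\psi\in L_1$, and, for a.a. $t$, the point $(\bar u(t),\bar v(t))$ maximizes $\langle\psi(t),f\rangle-\lambda^0f^0$ over $U(\bar x(t))\times\mathbb R^n$. The pair is *trivial* if $\lambda^0=0$ and $\psi=0$ a.e. No adjoint equation, transversality condition or continuity is required.

**Theorem 2.** *Let $S$ be closed and nonempty. Suppose that one of the following holds:*

*(i) (H2) is satisfied, and $O\ne\mathbb R^n\times\mathbb R^m$;*

*(ii) a point $(x_*,u_*)\in S$ is not square-regular, and $\operatorname{dist}(u_*,U(x))\to0$ as $x\to x_*$.*

*Then there is a problem (14) with $C^\infty$ data which has a global minimizer, and in which every maximizing pair of every global minimizer is trivial. In case (ii), the problem and a minimizer can be chosen so that $(\bar x(t),\bar u(t))$ stays in any prescribed neighborhood of $(x_*,u_*)$.*

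**Proof.** STAGE 1. *Large subgradients.* We first find a point $(x_*,a_*)$ with the following property. Arbitrarily close to it, there are points $(x',a')$ with $V(x',a')<\infty$, arbitrarily long vectors $\xi$, and numbers $K>0$ such that

$$|u-a'|^2\ge V(x',a')+\langle\xi,x-x'\rangle-K|x-x'|^2\qquad\forall(x,u)\in S.\tag{15}$$

Suppose first that (i) holds and $D\ne\mathbb R^n$. Take $d\notin D$, a point $x_*\in D$ nearest to $d$, and $a_*\in U(x_*)$. Then $2\langle d-x_*,x-x_*\rangle\le|x-x_*|^2$ on $D$. So (15) holds with $(x',a')=(x_*,a_*)$ and $\xi=2K(d-x_*)$, for every $K>0$. In this case we use only this one point.

In the remaining cases, there is a point $(x_*,a_*)\notin O$ near which $V$ is bounded. In case (ii), take $a_*=u_*$. Near this point, $V$ is Lipschitz in $a$.

A lower semicontinuous function whose proximal subgradients on an open ball are bounded by $L$ is $L$-Lipschitz on that ball [17, Chapter 1, Theorem 7.3]. Hence the vectors $\xi\in\partial_PV(\cdot,a')(x')$ are unbounded as $(x',a')$ ranges over any neighborhood of $(x_*,a_*)$. Since $V\ge0$, each proximal inequality becomes global after $K$ is increased. This gives (15).

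Put $m_j=2^{-j^2-j}$. By induction on $j\ge1$, choose $(x_j,a_j,\xi_j,K_j)$ satisfying (15) such that

$$|(x_j,a_j)-(x_*,a_*)|\le\rho\,2^{-j^2},\qquad|m_1\xi_1+\dots+m_j\xi_j|\ge2^j.$$

Here $\rho>0$ may be taken as small as we wish.

STAGE 2. *The problem.* Let $I_j=2^{-j}[7/8,9/8]$. Choose smooth functions $\vartheta_1,\vartheta_2$ such that

- $0\le\vartheta_1\le1$, $\vartheta_1=1$ on $[7/8,9/8]$, and $\vartheta_1$ is supported in $(3/4,5/4)$;
- $\vartheta_2\ge0$, $\int\vartheta_2=1$, and $\vartheta_2$ is supported in $(7/8,9/8)$.

Define

$$(\gamma(t),\alpha(t))=(x_*,a_*)+\sum_j\vartheta_1(2^jt)\,(x_j-x_*,\ a_j-a_*),\qquad c(t)=\sum_j2^{-j^2}\vartheta_2(2^jt).$$

In each sum the supports are disjoint, and the series converges with all derivatives. So $\gamma,\alpha,c$ are of class $C^\infty$. On $I_j$ we have $(\gamma,\alpha)=(x_j,a_j)$, and $\int_{I_j}c=m_j$. For small $\rho$, the function $V(\gamma,\alpha)$ is bounded.

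For $0<t\le1$, put

$$q(t)=-\sum_j\xi_j\int_{I_j\cap[t,1]}c(s)\,ds .$$

This function is smooth on $(0,1]$, and $q(1)=0$. The gap between $I_{j+1}$ and $I_j$ has length $5\cdot2^{-j-4}$, and $|q|\ge2^j$ on it. Hence $q\notin L_1$.

Consider the stereographic parametrization of the unit sphere in $\mathbb R^n\times\mathbb R$, and a curve on that sphere:

$$\sigma(v)=(\sigma_1(v),\sigma_0(v))=\frac{(2v,\ 1-|v|^2)}{1+|v|^2},\qquad w(t)=(w_1(t),w_0(t))=\frac{(q(t),1)}{\sqrt{1+|q(t)|^2}}.$$

Then $w=\sigma(\bar v)$, where $\bar v=q/(1+\sqrt{1+|q|^2})$. In particular, $|\bar v|<1$.

We also need a function $h$, positive on $(0,1]$, such that $h$ and $hw$ extend to $C^\infty$ functions on $[0,1]$ and the primitive $E(t)=\int_0^th$ satisfies

$$|q(t)|E(t)\le t\ \text{ on }(0,1],\qquad K_jE(t)\le\tfrac14\ \text{ on }I_j.\tag{16}$$

To construct it, choose a positive continuous function $\mu$ on $(0,1]$ satisfying (16) in place of $E$. Take a smooth partition of unity $\pi_l$, $l\ge0$, on $(0,1]$, with $\pi_l$ supported in $[2^{-l-1},2^{-l+1}]$. Put $h=\sum_lh_l\pi_l$, where the numbers $h_l>0$ are so small that

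$$\|h_l\pi_l\|_{C^l}+\|h_l\pi_lw\|_{C^l}\le2^{-l},\qquad h_l\le2^{-l-1}\min_{[2^{-l-1},1]}\mu .$$

The first bound gives smoothness, and the second gives $E\le\mu$.

The required problem is

$$\begin{cases}\text{Minimize} & \displaystyle\int_0^1\big(c(t)|u-\alpha(t)|^2-h(t)\sigma_0(v)\big)\,dt\\[1mm] \text{subject to} & \dot x=\dot\gamma(t)+h(t)\big(\sigma_1(v)-w_1(t)\big),\quad x(0)=x_*,\quad u\in U(x).\end{cases}\tag{17}$$

Its data are of class $C^\infty$. Let $\bar u(t)$ be a measurable choice of a point of $U(\gamma(t))$ nearest to $\alpha(t)$. Then $(\gamma,\bar u,\bar v)$ is a feasible process with bounded controls. In case (ii), $V(\gamma,\alpha)\to0$ uniformly as $\rho\to0$, so $(\gamma,\bar u)$ stays as close to $(x_*,u_*)$ as we wish.

STAGE 3. *Optimality.* Let $(x,u,v)$ be any feasible process in (17). Put

$$z=x-\gamma,\qquad\mathcal E=\int_0^1h\,|\sigma(v)-w|^2\,dt.$$

Since $\dot z=h(\sigma_1(v)-w_1)$ and $z(0)=0$, we have $|z(t)|\le2E(t)$ and $|z(t)|^2\le E(t)\,\mathcal E$. By (15) and (16),

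$$c\,\big(|u-\alpha|^2-|\bar u-\alpha|^2\big)\ge\langle\dot q,z\rangle-\tfrac14c\,\mathcal E\qquad\text{a.e.}$$

Integrate over $[\tau,1]$, integrate by parts, and use $\int c\le1$. The difference between the costs of the two processes on $[\tau,1]$ is at least

$$-\langle q(\tau),z(\tau)\rangle+\int_\tau^1h\,\big\langle(q,1),\,w-\sigma(v)\big\rangle\,dt-\tfrac14\mathcal E.$$

The first term is at most $2\tau$ in absolute value, by (16). Since $w$ and $\sigma(v)$ are unit vectors,

$$\big\langle(q,1),w-\sigma(v)\big\rangle=\tfrac12\sqrt{1+|q|^2}\;|w-\sigma(v)|^2\ge\tfrac12|w-\sigma(v)|^2 .$$

Letting $\tau\to0$, we find that the difference of the total costs is at least $\mathcal E/4$. Thus $(\gamma,\bar u,\bar v)$ is a global minimizer, and every global minimizer has $v=\bar v$ a.e.

STAGE 4. *Absence of a costate.* Let $(\lambda^0,\psi)$ be a maximizing pair of a global minimizer. For a.a. $t$, the point $\bar v(t)$ maximizes $h(t)\langle(\psi(t),\lambda^0),\sigma(v)\rangle$. Since $h(t)>0$ and $\sigma$ is a local diffeomorphism onto the sphere, the vector $(\psi(t),\lambda^0)$ is parallel to $w(t)$. That is, $\psi=\lambda^0q$ a.e. As $q\notin L_1$, we conclude that $\lambda^0=0$ and $\psi=0$ a.e. $\square$

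Costates in principles with measure multipliers have bounded variation, so they are integrable. In Problem (17), any such principle can therefore hold only with $\lambda^0=0$ and $\psi=0$ a.e. When $D\ne\mathbb R^n$, this is a form of the known degeneracy of state-constrained problems [21]. The theorem shows that the same failure accompanies every violation of square regularity under (H2), even when $U$ is continuous and has nonempty values.

By a *problem with the constraint $U$* we mean a problem (1) whose mixed constraint is $u'\in U(x')$, where $x'$ and $u'$ are groups of components of the state and the control. The remaining components are not subject to a mixed constraint.

**Theorem 3.** *Let $S$ be closed and nonempty, and let (H2) hold. The following assertions are equivalent.*

*(a) The function $\operatorname{dist}^2(a,U(x))$ is finite and locally Lipschitz on $\mathbb R^n\times\mathbb R^m$.*

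*(b) In every problem with the constraint $U$ and $C^2$ data, every optimal process satisfies the maximum principle, with the maximum in (5) taken over the entire feasible control set.*

*(c) In every problem (14) with $C^\infty$ data, every global minimizer has a nontrivial maximizing pair.*

*If $U$ is locally bounded, they are also equivalent to the following.*

*(d) For every $C^2$ mapping $f$ from $\mathbb R^n\times\mathbb R^m$ to a Euclidean space, the sets $\operatorname{conv}f(x,U(x))$ are nonempty and locally Lipschitz in $x$ in the Hausdorff metric.*

**Proof.** Additional variables do not change $V$. So (a) implies (b) by Theorem 1.

Assume (b). Reduce (14) to the form (1) by adding a state $x^0$ with $\dot x^0=f^0$, and take $\varphi=x^0(1)-x^0(0)$. By (3), (4) and (6), the costate of $x^0$ is the constant $-\lambda^0$. Hence $(\lambda^0,\psi)$ is a maximizing pair. If it were trivial, then $\lambda_2=\psi(0)=0$, and so $\lambda=0$. This proves (c). By Theorem 2, (c) implies (a).

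Now let $U$ be locally bounded, and assume (a). Let $x,x'$ range over a fixed ball, let $|\psi|=1$, and let $u\in U(x)$. Choose $M>0$ with $|f''_{uu}|\le2M$ on a ball containing all the relevant points. Put $a=u+\psi f'_u(x,u)/(2M)$, and let $v\in U(x')$ be nearest to $a$. As in Lemma 1,

$$\langle\psi,f(x,u)-f(x,v)\rangle\le M\big(V(x',a)-V(x,a)\big)\le\text{const}\,|x-x'|.$$

Thus the support functions of the sets in (d) are Lipschitz in $x$, uniformly in $|\psi|=1$. This proves (d).

Conversely, apply (d) to $f=(u,|u|^2)$. The function $|a|^2-V(x,a)$ is the support function of $\operatorname{conv}f(x,U(x))$ at the vector $(2a,-1)$, so (a) follows. $\square$

**Remark 1.** Under (d), the theory of Lipschitz differential inclusions [5,20] applies to minimizers of the convexified problem. This does not give Theorem 1. With endpoint constraints, a minimizer of (1) need not minimize the convexified problem, and the hypothesis of Theorem 1 is only local.

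**Remark 2.** In Theorem 1, the class $C^2$ cannot be replaced by $C^{1,s}$ with $0<s<1$. The constraint $u^2\ge x$ is square-regular everywhere. On its graph, for every $\xi>0$ there is $K$ such that $|u|^{1+s}\ge\xi x-Kx^2$. The proof of Theorem 2 then applies with $\gamma=0$, $\bar u=0$, and $|u|^{1+s}$ in place of $|u-\alpha|^2$. It produces a problem with $C^{1,s}$ data whose minimizer has no nontrivial maximizing pair.

## 6. Conclusions

For problems with $C^2$ data, the classical maximum principle holds whenever the squared distance to the control set is Lipschitz near the optimal process. For time-independent constraints satisfying (H2), local Lipschitz continuity of this function is also necessary if the principle is to hold in all smooth problems with the constraint, additional free variables being allowed. If it fails, there is a $C^\infty$ problem with no nontrivial integrable costate.

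The second-order information obtained here is the pointwise inclusion (9). Integral second-order conditions of the kind studied in [4] are not treated.

## References

1. Pontryagin, L.S.; Boltyanskii, V.G.; Gamkrelidze, R.V.; Mishchenko, E.F. *The Mathematical Theory of Optimal Processes*; Interscience: New York, NY, USA, 1962.
2. Hestenes, M.R. *Calculus of Variations and Optimal Control Theory*; Wiley: New York, NY, USA, 1966.
3. Arutyunov, A.V.; Karamzin, D.Y.; Pereira, F.L.; Silva, G.N. Investigation of regularity conditions in optimal control problems with geometric mixed constraints. *Optimization* **2016**, *65*, 185–206.
4. Arutyunov, A.V.; Karamzin, D.Y.; Pereira, F.L. Maximum principle and second-order optimality conditions in control problems with mixed constraints. *Axioms* **2022**, *11*, 40.
5. Clarke, F. Necessary conditions in dynamic optimization. *Mem. Amer. Math. Soc.* **2005**, *173*, no. 816.
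6. Clarke, F.; de Pinho, M.R. Optimal control problems with mixed constraints. *SIAM J. Control Optim.* **2010**, *48*, 4500–4524.
7. Ioffe, A.D. On generalized Bolza problem and its application to dynamic optimization. *J. Optim. Theory Appl.* **2019**, *182*, 285–309.
8. Li, A.; Ye, J.J. Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. arXiv:1512.00953.
9. Moreira, R.B.; de Oliveira, V.A. A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021.
10. Dubovitskii, A.Y.; Milyutin, A.A. Necessary conditions for a weak extremum in optimal control problems with mixed constraints of the inequality type. *USSR Comput. Math. Math. Phys.* **1968**, *8*, 24–98.
11. Dmitruk, A.V.; Osmolovskii, N.P. Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.
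12. Becerril, J.; Cortez, K. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.
13. Gould, F.J.; Tolle, J.W. A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.* **1971**, *20*, 164–172.
14. Rockafellar, R.T. Marginal values and second-order necessary conditions for optimality. *Math. Program.* **1983**, *26*, 245–286.
15. Arutyunov, A.V.; Karamzin, D. Square-root metric regularity and related stability theorems for smooth mappings. *SIAM J. Optim.* **2021**, *31*, 1380–1409.
16. Boman, J. Differentiability of a function and of its compositions with functions of one variable. *Math. Scand.* **1967**, *20*, 249–268.
17. Clarke, F.H.; Ledyaev, Y.S.; Stern, R.J.; Wolenski, P.R. *Nonsmooth Analysis and Control Theory*; Springer: New York, NY, USA, 1998.
18. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
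19. Borwein, J.M.; Zhu, Q.J. *Techniques of Variational Analysis*; Springer: New York, NY, USA, 2005.
20. Vinter, R. *Optimal Control*; Birkhäuser: Boston, MA, USA, 2000.
21. Arutyunov, A.V.; Aseev, S.M. Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.* **1997**, *35*, 930–952.
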